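\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hG}{\widehat G}
\newcommand{\hC}{\widehat C}
\newcommand{\hT}{\widehat T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hs}[1]{\lVert#1\rVert_{\rm HS}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{The Sample Complexity of Forecasting via Koopman Operator Regression in Reproducing Kernel Hilbert Spaces}
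\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observed transitions are needed to forecast a Markov chain $t$ steps ahead, when its Koopman operator acts on a reproducing kernel Hilbert space with rank at most $r$ and Hilbert--Schmidt norm at most $\gamma$. These two parameters only affect the constants in one-step risk bounds. We show that in forecasting they set the exponent. Let $m=\min\{r,\lfloor\gamma^2\rfloor\}$ and assume $3\le m<\gamma^2$. For Gaussian and Mat\'ern kernels on $\mathbb R^d$, the number of i.i.d.\ pairs that is necessary and sufficient for a small fixed accuracy is $t^{2m-3}$, up to logarithmic factors. The lower bound holds for reversible chains, where kernel ridge regression attains it. In particular, no estimator has an error that grows linearly in $t$ from the one-step rate. For reversible chains with relaxation time of order $t$, a single trajectory needs exactly order $t^{2m-4}$ steps, so dependent data are more informative than independent data.
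\end{abstract}

\section{Introduction}

Koopman operator methods forecast a nonlinear stochastic system by fitting a one-step linear operator and taking its powers. Kostic et al.~\cite{K22} placed this procedure within statistical learning. They fit an operator of rank at most $r$ and Hilbert--Schmidt (HS) norm at most $\gamma$ on a reproducing kernel Hilbert space (RKHS). When the model is well specified, their Theorem~3 gives a one-step error of order $(\log n/n)^{1/4}$ from $n$ i.i.d.\ pairs. Their Theorem~1 states that the error grows at most linearly with the horizon $t$. Together, these would make $t^4\log t$ samples sufficient for a $t$-step forecast, whatever $r$ and $\gamma$ are.

We ask what the best possible dependence on $t$ is in this model. The answer is a power of $t$ whose degree is fixed by $r$ and by the integer part of $\gamma^2$. The reason is that a Koopman operator can be a self-adjoint contraction on $L^2$ and still look like a Jordan block on the RKHS. An observable is then carried, over time, to scales that the sample does not resolve.

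The closest earlier work is that of Inzerilli et al.~\cite{I23}. They identify transient growth as an obstacle to forecasting, and give upper bounds involving the largest norm of a power of the deflated estimator. This leaves open how large the growth can be, and whether a better estimator can avoid paying for it. Minimax rates for the one-step error are known~\cite{L22,K23}, and \cite{K23} introduced the metric distortion between the RKHS and $L^2$ that our examples exploit. Further multi-step analyses appear in \cite{C26,S26}, and trajectory bounds in \cite{KVR26}. Duan et al.~\cite{D21} obtain the optimal horizon dependence for kernel policy evaluation, treating the RKHS norm of the target as a given parameter. Here only the one-step operator is constrained. To our knowledge, no lower bound with an exponent depending on $r$ or $\gamma$ has appeared for this model, nor a matching upper bound.

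\medskip\noindent{\bf Contributions.} {\bf 1)} We construct reversible, well-specified chains on which every method needs order $t^{2m-3}/\log t$ pairs (Theorem~\ref{thm:lower}). {\bf 2)} We match this exponent, by kernel ridge regression for reversible chains and by a two-stage estimator in general (Theorems~\ref{thm:krr} and~\ref{thm:two}). {\bf 3)} We show that for one trajectory the exact order is $t^{2m-4}$ (Theorem~\ref{thm:traj}). {\bf 4)} We show that the exponent remains unbounded on a compact domain with polynomial eigenvalue decay (Proposition~\ref{prop:compact}).

\medskip\noindent{\bf Notation.} We write $[n]=\{1,\dots,n\}$. RKHS and operator norms are denoted by $\norm\cdot$, and the norm of $L^2_\pi$ by $\norm\cdot_\pi$. The rank-$D$ truncated SVD of $F$ is $[\![F]\!]_D$, and $\clip$ is the projection of $\mathbb R$ onto $[-1,1]$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $r$, $\gamma$ and the accuracy $\varepsilon$.

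\section{Background on Koopman operator regression}

Let $(X_j)$ be a Markov chain on a Polish space $\X$, with invariant distribution $\pi$, and let $\rho$ be the stationary law of $(X_0,X_1)$. The \emph{Koopman operator}
\[
(Af)(x)=\EE[f(X_1)\mid X_0=x]
\]
is a contraction on $L^2_\pi$. The chain is \emph{reversible} if $A=A^*$. It has \emph{relaxation time at most $\tau$} if $\norm{Ag}_\pi\le(1-1/\tau)\norm g_\pi$ for all $g$ of mean zero.

Let $k$ be a measurable kernel with $k(x,x)\le1$, separable RKHS $\HH$ and feature map $\phi$. Let $S\colon\HH\to L^2_\pi$ be the injection. The covariance and cross-covariance are $C=S^*S$ and $T=S^*AS$. Writing $\hE$ for the average over observed pairs $(x_i,y_i)$, their empirical versions are
\[
\hC h=\hE[\phi(x)h(x)],\qquad \hT h=\hE[\phi(x)h(y)].
\]
We put $C_\lambda=C+\lambda I$ and $\hC_\lambda=\hC+\lambda I$. The \emph{kernel ridge regression} (KRR) estimator is $\hG=\hC_\lambda^{-1}\hT$. Following \cite{K22}, the problem is \emph{well specified} if $AS=SG$ for an HS operator $G$ on $\HH$.

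Call $k$ \emph{separated} if $k(x,x)=1$ and, for every $\eta>0$, there are arbitrarily large finite sets on which $|k(x,x')|\le\eta$ for $x\ne x'$. The Gaussian and Mat\'ern kernels on $\mathbb R^d$ are separated, and so is the Kronecker kernel on $\mathbb N$. For these kernels $S$ has dense range for every $\pi$.

\section{Statistical Learning Framework}\label{sec:frame}

{\bf The forecasting problem.} For $r\in\mathbb N\cup\{\infty\}$, let $\M_{r,\gamma}$ be the class of chains for which $S$ has dense range and
\[
AS=SG\quad\text{for some $G$ with }\rank G\le r,\ \ \hs G\le\gamma .
\]
Thus the truth lies in the hypothesis class of \cite[Thm.~3]{K22}. Let $\M^{\rm rev}_{r,\gamma}$ be the subclass of reversible chains, and let $\M^{\rm rev}_{r,\gamma}(\tau)$ contain those that also have relaxation time at most $\tau$. Throughout,
\[
m=\min\{r,\lfloor\gamma^2\rfloor\}.
\]

A forecaster is given a class $\M$, a horizon $t$, an observable $f\in\HH$ with $\norm f\le1$, and data. It may be randomized, and it may return any measurable function $\widehat f$. Let $n_{\rm iid}(\M,t,\varepsilon)$ be the least number of i.i.d.\ pairs from $\rho$ with which some forecaster achieves
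\begin{equation}\label{eq:goal}
\PP\{\norm{\widehat f-A^tf}_\pi\le\varepsilon\}\ge 3/4
\end{equation}
for every chain in $\M$ and every such $f$. Define $n_{\rm traj}$ in the same way for a stationary trajectory $X_0,\dots,X_n$. In both cases $n$ transitions are observed.

\begin{theorem}\label{thm:main}
Let $k$ be separated and $3\le m<\gamma^2$. There is $\varepsilon_0>0$, depending only on $m$, such that for every $\varepsilon\in(0,\varepsilon_0]$ and all large $t$,
\begin{align*}
t^{2m-3}/\log t\ \lesssim\ n_{\rm iid}(\M^{\rm rev}_{r,\gamma}(m^2t),t,\varepsilon)\ \le\ n_{\rm iid}(\M^{\rm rev}_{r,\gamma},t,\varepsilon)\ &\lesssim\ t^{2m-3},\\
t^{2m-3}/\log t\ \lesssim\ n_{\rm iid}(\M_{r,\gamma},t,\varepsilon)\ &\lesssim\ t^{2m-3}\log^{10}t,\\
n_{\rm traj}(\M^{\rm rev}_{r,\gamma}(m^2t),t,\varepsilon)\ &\asymp\ t^{2m-4}.
\end{align*}
The upper bounds hold for every kernel with $k(x,x)\le1$ and every $\varepsilon>0$.
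\end{theorem}

Equivalently, $n$ pairs allow forecasting up to time $n^{1/(2m-3)}$ and no further, up to logarithms. Without a rank constraint, the exponent $2m-3$ jumps by two each time $\gamma^2$ crosses an integer.

\medskip\noindent{\bf Growth of observables.} The upper bounds start from a bound on the RKHS norm of $A^jf$. Let $\HH_+$ be the RKHS of $k_+=(1+k)/2$, with norm $\norm\cdot_+$. Adding the constants removes one power of $j$, in the spirit of the deflation used in \cite{I23}.

\begin{proposition}\label{prop:growth}
Let $m\ge2$. Every chain in $\M_{r,\gamma}$ is well specified on $\HH_+$, with HS norm at most $\sqrt{\gamma^2+1}$. If $\norm f\le1$, there are $u_0=f,u_1,u_2,\ldots\in\HH_+$ with $u_j=A^jf$ $\pi$-a.e.\ and $\norm{u_j}_+\lesssim(j+1)^{m-2}$.
\end{proposition}

In particular, $\sum_{j\le t}\norm{u_j}_+^2\lesssim t^{2m-3}$. The upper bounds for pairs in Theorem~\ref{thm:main} follow by applying Theorems~\ref{thm:krr} and~\ref{thm:two} below with the kernel $k_+$. The other bounds are Theorems~\ref{thm:lower} and~\ref{thm:traj}.

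\begin{remark}[Linear error growth]
For any operator $F$ on $\HH$, telescoping gives
\[
\norm{A^tSf-SF^tf}_\pi\le\norm{AS-SF}\sum_{j<t}\norm{F^jf}.
\]
The first bound of \cite[Thm.~1]{K22} has $(t-1)\norm{Ff}+\norm f$ in place of the sum. This is valid if $\norm{F^jf}$ does not increase, but not in general. Theorem~\ref{thm:main} shows that changing the estimator cannot restore it: for $m\ge4$, order $t^4\log t$ pairs do not suffice. More generally, no error bound $c(r,\gamma)\,t^\alpha n^{-\beta}$ holds with $\alpha,\beta>0$ independent of $r$ and $\gamma$.
\end{remark}

\section{Empirical Risk Minimization}\label{sec:erm}

Even with the orbit of Proposition~\ref{prop:growth}, telescoping a one-step error $n^{-1/4}$ gives $t^{m-1}n^{-1/4}$. This would require $t^{4m-4}$ samples. We reach $t^{2m-3}$ by estimating the whole orbit at once.

In this section $f\in\HH$ satisfies $|f|\le1$, and $V\ge1$ is such that
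\begin{equation}\label{eq:V}
\sum_{j=0}^t\norm{u_j}^2\le V\quad\text{for some }u_0=f,u_1,\dots,u_t\in\HH\text{ with }Su_j=A^jSf.
\end{equation}
We use the ridge parameter $\lambda=(nV)^{-1/2}$, which decreases with the horizon.

\medskip\noindent{\bf Kernel Ridge Regression.} For a reversible chain it is enough to add the time-reversed pairs to the sample.

\begin{theorem}\label{thm:krr}
Let the chain be reversible and assume \eqref{eq:V}. Let $\hG$ be the KRR estimator computed from $n$ i.i.d.\ pairs $(x_i,y_i)$ together with their reversals $(y_i,x_i)$. With probability at least $3/4$,
\[
\norm{\clip(\hG^tf)-A^tf}_\pi^2\le272\sqrt{V/n}.
\]
\end{theorem}

If the powers of $G$ are bounded, then $V$ is of order $t$ and the error is of order $(t/n)^{1/4}$, where telescoping gives $tn^{-1/4}$. The proof combines two ideas from reinforcement learning. One is the Dirichlet-form analysis of temporal differences~\cite{TV97,O18}. The other is that the one-step variances along the orbit sum to at most one, as in the total variance argument of \cite{A13}.

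\medskip\noindent{\bf Two-Stage Regression.} That proof needs the empirical input and output distributions to coincide. Without reversibility, we control their mismatch by first selecting a small subspace. Take $2n$ pairs, and put $J=\lceil4\gamma^2\rceil$ and $\ell=\lceil\log_2(8n)\rceil$. From the first $n$ pairs compute the KRR estimator $\hG$ and the space
\[
\U={\rm span}\{\hG^jf:0\le j<\ell^2\}+{\rm Im}\,[\![\hG^{\ell^2}]\!]_{J\ell^2}.
\]
From the other $n$ pairs compute $v_0=f$ and
\[
v_{j+1}=\arg\min_{v\in\U}\big\{\hE(v(x)-v_j(y))^2+\lambda\norm v^2\big\}.
\]

\begin{theorem}\label{thm:two}
Assume \eqref{eq:V}, and that $AS=SG$ with $\hs G\le\gamma$. For $n\ge2$, with probability at least $3/4$,
\[
\norm{\clip(v_t)-A^tf}_\pi^2\le c(\gamma)\sqrt{V/n}\,\log^5n .
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

The hard chains consist of $m$ metastable wells in a row. The wells have nearly equal probabilities and very different sizes.

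\begin{example}\label{ex:wells}
Let $3\le m<\gamma^2$ and fix $a\in(0,1]$ with $m+(m+1)a<\gamma^2$. For large $t$ put
\[
\delta=1/t,\quad q=\lfloor at^2\rfloor,\quad N=\lfloor aq^{m-2}\rfloor\asymp t^{2m-4},\quad L=\lceil2\log_2N\rceil,\quad Z=16L^2.
\]
Let $\X_0$ be the disjoint union of wells $W_1,\dots,W_m$ and a bridge $B$, of sizes
\[
|W_i|=q^{i-1}\ \ (i<m),\qquad|W_m|=q^{m-2},\qquad|B|=N.
\]
Write $W_1=\{o\}$, and let $\upsilon_i$ and $\upsilon_B$ be the uniform distributions on these sets. For $z\in[1,Z]^B$ with average $\bar z$, define the distributions
\begin{gather*}
\mu_1=\upsilon_1,\qquad \mu_i=(1-\delta)\upsilon_i+\delta\upsilon_{i-1}\quad(1<i<m-1),\\
\mu_{m-1}=(1-2\delta)\upsilon_{m-1}+\delta\upsilon_{m-2}+\delta\upsilon_B,\qquad
\mu_m=\frac{\upsilon_m+\delta z\upsilon_B}{1+\delta\bar z}.
\end{gather*}
Put $\pi=\frac1m\sum_i\mu_i$ and $\Lambda(x,i)=\mu_i(x)/\sum_j\mu_j(x)$. The transition matrix is
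\[
P_z(x,y)=\sum_i\Lambda(x,i)\mu_i(y).
\]
Then $\rho=\frac1m\sum_i\mu_i\otimes\mu_i$, so the chain is reversible.
\end{example}

The long-time behaviour depends on $z$ through the effective conductance of the bridge,
\[
\theta(z)=\frac1N\sum_{x\in B}\frac{z_x}{1+z_x}\in[\tfrac12,1].
\]
Let $\Delta_\theta$ be the Laplacian of the path on $[m]$ with edge weights $1,\dots,1,\theta$. Put $g_i(\theta)=e^{-\Delta_\theta}(1,i)$ and
\[
b=\frac{e^{-2}}{(2m-3)!},\qquad\varepsilon_0=\frac b{80m}.
\]

\begin{lemma}\label{lem:wells}
Let $k$ be separated and $t$ large. The set $\X_0$ can be placed in $\X$ so that the following hold, with $o(1)$ uniform in $z$ as $t\to\infty$.
\begin{enumerate}
\item[(i)] Every $P_z$ belongs to $\M^{\rm rev}_{r,\gamma}(m^2t)$. Some $f$ with $\norm f\le1$ equals $\frac12\mathbf 1_{\{o\}}$ on $\X_0$.
\item[(ii)] The function $A^tf$ is constant on each $W_i$, with value $\frac12g_i(\theta(z))+o(1)$.
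\item[(iii)] For $\theta\in[\frac12,1]$ we have $g_1'(\theta)\le-b$ and $g_{m-1}(\theta)-g_m(\theta)\ge b$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $t$ be large and $n\le Nt/(700L)$, a threshold of order $t^{2m-3}/\log t$. From $n$ i.i.d.\ pairs, no method can do any one of the following with probability at least $3/4$ for every $P_z$:
\begin{enumerate}
\item[(a)] estimate $A^tf$ within $\varepsilon_0$ in $L^2_\pi$;
\item[(b)] estimate the number $\ip{f,A^tf}_\pi$ within $\varepsilon_0$;
\item[(c)] estimate all $m$ nonzero Koopman eigenvalues within $\varepsilon_0/t$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of the proof]
Each task reveals $\theta(z)$. A bridge state $x$ is seen about $nz_x/(Nt)$ times. We draw the $z_x$ independently from one of two laws that share $L$ moments and give different means to $z/(1+z)$. The two resulting distributions of the data are then indistinguishable. This is the moment-matching method of \cite{LNS99,VV11}, in the Poisson form of \cite{WY16}. The full proof is in App.~\ref{app:lower}.
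\end{proof}

We add three comments on the example.
\begin{enumerate}
\item Each eigenvalue in (c) has a weight bounded away from zero in the mode decomposition of $f$ (App.~\ref{app:lower}). So the modes that cannot be located are ones that matter for the forecast.
\item By Lemma~\ref{lem:wells}, $A^tf$ is bounded below on $W_{m-1}$, so it has RKHS norm of order at least $t^{m-2}$. Reversibility therefore does not give a contraction on $\HH$, contrary to \cite[Rem.~3]{K22}.
\item The support of the example spreads out as $t$ grows. The next result shows that a compact domain, and the spectral decay assumption of \cite{K23}, do not bound the exponent.
\end{enumerate}

\begin{proposition}\label{prop:compact}
Let $k(x,y)=e^{-|x-y|}$ on $\X=[0,1]$, for which the $j$-th eigenvalue of $C$ is $O(j^{-2})$ uniformly in $\pi$. For every integer $r\ge3$ there are $\gamma,\varepsilon>0$ such that $n_{\rm iid}$ and $n_{\rm traj}$ are both $\gtrsim t^{r-2}$ on $\M^{\rm rev}_{r,\gamma}(r^2t)$ for large $t$.
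\end{proposition}

\noindent{\bf Sampled Trajectories.} The blocking argument of \cite[Lem.~1]{K22} treats a trajectory of length $n$ as roughly $n/\tau$ independent pairs. For forecasting, the comparison goes the other way. A trajectory records which well each bridge visit comes from and which well it goes to, and pairs lose this link.

\begin{theorem}\label{thm:traj}
For every kernel with $k(x,x)\le1$, $m\ge2$, $\tau\ge1$ and $\varepsilon>0$,
\[
n_{\rm traj}(\M^{\rm rev}_{r,\gamma}(\tau),t,\varepsilon)\lesssim t^{2m-4}+t+\tau.
\]
Moreover, order $t+\tau$ steps suffice to estimate $\ip{f,A^tf}_\pi$ within $\varepsilon$. Under the assumptions of Theorem~\ref{thm:main}, $n_{\rm traj}(\M^{\rm rev}_{r,\gamma}(m^2t),t,\varepsilon_0)\gtrsim t^{2m-4}$ for large $t$.
\end{theorem}

For the autocorrelation $\ip{f,A^tf}_\pi$ the gap has arbitrarily high degree: order $t$ consecutive transitions suffice, while order $t^{2m-3}/\log t$ independent ones are needed.

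\section{Conclusions}

In well-specified Koopman operator regression, the rank and the HS norm determine the degree of the polynomial cost of forecasting. We found this degree exactly for i.i.d.\ pairs, and for trajectories of reversible chains that relax on the time scale of the forecast.

Several questions remain. Our bounds for pairs differ by logarithmic factors, and we have not optimized the dependence on $\varepsilon$. Theorem~\ref{thm:main} excludes the jump points, where $\gamma^2$ is an integer not exceeding $r$. Under polynomial eigenvalue decay we have shown that the exponent can grow linearly with the rank, but we have not determined its value.

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

App.~\ref{app:growth} proves the growth bound of Sec.~\ref{sec:frame}. App.~\ref{app:erm} analyses the estimators of Sec.~\ref{sec:erm}. App.~\ref{app:lower} proves all the lower bounds, and App.~\ref{app:traj} proves the upper bounds for trajectories.

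\section{Growth of Observables}\label{app:growth}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
The map $U\colon\mathbb R\oplus\HH\to\HH_+$, $U(c,h)=(c+h)/\sqrt2$, satisfies $UU^*=I$. Since $A1=1$, the operator $U(1\oplus G)U^*$ represents $A$ on $\HH_+$. This proves the first claim.

\emph{Removing the constants.} The space $\Ker S$ is $G$-invariant. Compressing $G$ to its orthogonal complement, we may assume that $S$ is injective. Every eigenvalue of $G$ is then an eigenvalue of $A$, so it has modulus at most one.

If $Ag=g$, then $A^*g=g$ because $A$ is a contraction, and so $G^*S^*g=S^*g$. Since $S^*$ is injective and $G$ is compact,
\[
\dim\Ker(I-A)\le\dim\Ker(I-G^*)=\dim\Ker(I-G)<\infty.
\]
Hence the injection $S\colon\Ker(I-G)\to\Ker(I-A)$ is onto. So there is $h_0$ with $Gh_0=h_0$ and $Sh_0=1$.

Let $Q$ be the projector onto $h_0^\perp$, and $F$ the compression of $G$ to that space. Then $\rank F\le r-1$, $\hs F^2\le\gamma^2-1$, and $A^jf=F^jQf+c_j$ a.e.\ for constants $c_j$. As $|A^jf|\le1$, we have $|c_j|\le1+\norm{F^j}$. It remains to show that $\norm{F^j}\lesssim(j+1)^{m-2}$.

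\emph{Removing the large eigenvalues.} Put $\varrho=1/2$ if $m=r$, and $\varrho=\sqrt{(\gamma^2-1)/m}<1$ otherwise. Complexify the space. If $F$ has an eigenvalue $\omega$ with $|\omega|>\varrho$, split off an eigenvector:
\begin{equation}\label{eq:peel}
F=\begin{pmatrix}\omega&*\\0&F_1\end{pmatrix},\qquad
\norm{F^j}\le1+\norm{F_1^j}+\gamma\sum_{i<j}\norm{F_1^i}.
\end{equation}
Here $|\omega|\le1$, since nonzero eigenvalues of these compressions are eigenvalues of $G$. Repeat with $F_1$. Each step lowers a finite rank by at least one, and lowers the squared HS norm by more than $\varrho^2$. So after at most $m-1$ steps we reach an operator $F_*$ with spectral radius at most $\varrho$.

Let $\omega_i$ be the eigenvalues of $F_*$. Carleman's inequality \cite[Thm.~XI.6.27]{DS} states that
\[
\Big|\prod_i(1-\xi\omega_i)e^{\xi\omega_i}\Big|\,\norm{(I-\xi F_*)^{-1}}\le\exp\big(\tfrac12(1+|\xi|^2\hs{F_*}^2)\big).
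\]
For $|\xi|=\varrho^{-1/2}$ the product has modulus at least $\exp(-\gamma^2/(2\varrho(1-\sqrt\varrho)))$, because $|\xi\omega_i|\le\sqrt\varrho$ and $\sum|\omega_i|^2\le\gamma^2$. Cauchy's estimate gives $\norm{F_*^j}\lesssim\varrho^{j/2}$, which is summable. Undoing one step of \eqref{eq:peel} therefore gives bounded powers. Each of the at most $m-2$ remaining steps costs a factor of order $j+1$.
\end{proof}

\section{Empirical Risk Minimization}\label{app:erm}

We use the following standard consequence of symmetrization and contraction~\cite{LT}. If $x_1,\dots,x_n$ are independent and the $\chi_i\colon\mathbb R\to\mathbb R$ are $4$-Lipschitz, then
\begin{equation}\label{eq:rad}
\EE\sup_{\norm h\le R}\frac1n\sum_i\big(\EE\chi_i(h(x_i))-\chi_i(h(x_i))\big)\le8R/\sqrt n.
\end{equation}

Put $\kappa=\sqrt{V/n}$, so that $\kappa=\lambda V=1/(\lambda n)$. For a sequence $h=(h_0,\dots,h_t)$ in $\HH$ define
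\[
(\partial h)_j(x,y)=h_{j+1}(x)-h_j(y),\qquad\norm{\partial h}^2=\sum_{j<t}\EE_\rho(\partial h)_j^2,
\]
and the bilinear form
\[
\mathfrak a(g,h)=\sum_{j<t}\Big(\EE_\rho[g_{j+1}(x)(\partial h)_j]+\lambda\ip{g_{j+1},h_{j+1}}\Big).
\]
Let $\widehat{\mathfrak a}$ be the same form with $\hE$ in place of $\EE_\rho$. The marginals of $\rho$ are equal, and $2\alpha(\alpha-\beta)=(\alpha-\beta)^2+\alpha^2-\beta^2$. So whenever $w_0=0$ we have the energy identity
\begin{equation}\label{eq:energy}
\mathfrak a(w,w)=\tfrac12\norm{w_t}_\pi^2+\tfrac12\norm{\partial w}^2+\lambda\sum_j\norm{w_j}^2.
\end{equation}

For the true orbit, $(\partial u)_j$ has conditional mean zero given $x$. Its second moment is $\norm{u_j}_\pi^2-\norm{u_{j+1}}_\pi^2$, so $\norm{\partial u}\le1$. Put
\[
\zeta_j=\hC_\lambda u_{j+1}-\hT u_j=\lambda u_{j+1}+\hE[\phi(x)(\partial u)_j],\qquad\Xi=\lambda^{-1}\sum_{j<t}\norm{\zeta_j}^2 .
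\]
Then
\begin{equation}\label{eq:Xi}
\EE\,\Xi\le\lambda V+\norm{\partial u}^2/(\lambda n)\le2\kappa.
\end{equation}
By convexity, \eqref{eq:Xi} also holds for the symmetrized sample of a reversible chain.

\subsection{Kernel Ridge Regression}

\begin{proof}[Proof of Theorem~\ref{thm:krr}]
Let $v_j=\hG^jf$ and $w=u-v$. Then $w_0=0$ and $\widehat{\mathfrak a}(\cdot,v)=0$. The symmetrized empirical measure has equal marginals, so \eqref{eq:energy} holds for it. Therefore
\[
\tfrac12\hE w_t^2+\lambda\sum_j\norm{w_j}^2\le\widehat{\mathfrak a}(w,w)=\widehat{\mathfrak a}(w,u)=\sum_{j<t}\ip{w_{j+1},\zeta_j}\le\tfrac\lambda2\sum_j\norm{w_j}^2+\tfrac12\Xi .
\]
With probability at least $7/8$ we have $\Xi\le16\kappa$. On that event $\hE w_t^2\le16\kappa$ and $\norm{w_t}\le4\sqrt V$.

Apply \eqref{eq:rad} with $\chi(s)=\min\{s^2,4\}$ and $R=4\sqrt V$, once to the $x_i$ and once to the $y_i$. The supremum is nonnegative, so Markov's inequality applies. With probability at least $7/8$,
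\[
\EE_\pi\chi(h)\le\hE\chi(h)+256\kappa\quad\text{for all }\norm h\le R.
\]
Since $|u_t|\le1$ a.e., we have $(\clip(v_t)-u_t)^2\le\chi(w_t)$ a.e., and the result follows.
\end{proof}

\subsection{Two-Stage Regression}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The squared error is at most $4$, so we may assume that $\kappa\ell^5$ is below a small constant depending on $\gamma$. Then $1/n\le\lambda\le1$. Let $\ip{g,h}_\lambda=\ip{g,C_\lambda h}$, and write $\norm\cdot_\lambda$ for the associated vector and operator norms. We have $\norm h^2/n\le\norm h_\lambda^2\le2\norm h^2$, so the two operator norms differ by a factor of at most $\sqrt{2n}$.

\emph{Step 1: concentration.} Let $G_\lambda=C_\lambda^{-1}T=C_\lambda^{-1}CG$. Then $\norm{G_\lambda}_\lambda\le1$ and $\hs{G_\lambda}\le\gamma$.

We use \cite[Lem.~1]{O10}, which is dimension free. For i.i.d.\ vectors with $\norm Y^2\le M$ and $\norm{\EE Y\otimes Y}\le1$, and $s\in(0,1]$, it gives
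\[
\PP\{\norm{(\hE-\EE)Y\otimes Y}\ge s\}\le4n^2e^{-cns^2/M}
\]
with an absolute constant $c>0$. Take $Y=(C_\lambda^{-1/2}\phi(x),C_\lambda^{-1/2}\phi(y))/\sqrt2$ and $M=1/\lambda$. With probability at least $1-4n^2e^{-c'/(\kappa\ell^4)}\ge19/20$, both
\[
E_1=C_\lambda^{-1/2}(\hC-C)C_\lambda^{-1/2}\quad\text{and}\quad E_2=C_\lambda^{-1/2}(\hT-T)C_\lambda^{-1/2}
\]
have norm at most $1/(32\ell^2)$. Now
\[
C_\lambda^{1/2}(\hG-G_\lambda)C_\lambda^{-1/2}=(I+E_1)^{-1}\big(E_2-E_1C_\lambda^{1/2}G_\lambda C_\lambda^{-1/2}\big).
\]
Hence $\norm{\hG-G_\lambda}_\lambda\le1/(8\ell^2)$, and $\norm{\hG^i}_\lambda\le2$ for $i\le\ell^2$.

By \eqref{eq:Xi}, also $\Xi\le40\kappa$ with probability at least $19/20$. On both events, the residuals $s_j=u_{j+1}-\hG u_j=\hC_\lambda^{-1}\zeta_j$ satisfy $\sum_j\norm{s_j}_\lambda^2\le4\Xi\le160\kappa$.

\emph{Step 2: $\U$ approximates the orbit.} If $F-F_1$ has rank at most $J'$, then $F^\ell-F_1^\ell$ has rank at most $J'\ell$. We use this twice.

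The operator $G_\lambda$ is within $1/2$ of rank $J$. So $G_\lambda^\ell$ is within $2^{-\ell}$ of rank $J\ell$, and hence within $1/4$ of it in $\norm\cdot_\lambda$. Since $\norm{\hG^\ell-G_\lambda^\ell}_\lambda\le1/4$, the operator $\hG^\ell$ is within $1/2$ of rank $J\ell$ in $\norm\cdot_\lambda$. Thus $\hG^{\ell^2}$ is within $2^{-\ell}$ of rank $J\ell^2$ in that norm. Converting norms again,
\[
\norm{\hG^{\ell^2}-[\![\hG^{\ell^2}]\!]_{J\ell^2}}^2\le2n4^{-\ell}\le\lambda/2.
\]
For $i_j=\min\{j,\ell^2\}$ we have
\[
u_j=\hG^{i_j}u_{j-i_j}+\sum_{i<i_j}\hG^is_{j-1-i}.
\]
The first term lies in $\U$ if $j<\ell^2$. Otherwise it is within $\sqrt\lambda\norm{u_{j-\ell^2}}$ of $\U$ in $\norm\cdot_\lambda$. Let $e_j$ be the component of $u_j$ that is orthogonal to $\U$ for $\ip{\cdot,\cdot}_\lambda$. Then $e_0=0$, and by Cauchy--Schwarz
\[
\mathfrak e^2:=\sum_j\norm{e_j}_\lambda^2\le2\lambda V+8\ell^4\sum_j\norm{s_j}_\lambda^2\lesssim\ell^4\kappa.
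\]

\emph{Step 3: the second stage.} Condition on the first sample, and let $\hE$ now refer to the second. Put $D=\dim\U\le(J+1)\ell^2$. Let $(d_i)$ be an orthonormal basis of $\{g(x)-h(y):g,h\in\U\}\subset L^2_\rho$, and set
\[
\beta^2=\lambda^{-1}\sum_i\norm{(\hE-\EE_\rho)[\phi(x)d_i]}^2.
\]
Then $\EE\beta^2\le2D\kappa$. So with probability at least $19/20$ we have $\beta^2\le40D\kappa\le1/16$.

Let $w=u-e-v$. This is a sequence in $\U$ with $w_0=0$. Put $W^2=\norm{\partial w}^2+\lambda\sum_j\norm{w_j}^2$. The normal equations give $\widehat{\mathfrak a}(w,v)=0$, so
\[
\mathfrak a(w,w)=\mathfrak a(w,u)-\mathfrak a(w,e)+(\widehat{\mathfrak a}-\mathfrak a)(w,v).
\]
The first term equals $\lambda\sum_j\ip{w_j,u_j}\le W\sqrt\kappa$. For the second, use $\ip{w_j,e_j}_\lambda=0$ twice:
\[
-\mathfrak a(w,e)=\sum_{j<t}\EE_\rho[w_{j+1}(x)e_j(y)]=\sum_{j<t}\Big(\EE_\rho[(\partial w)_je_j(y)]-\lambda\ip{w_j,e_j}\Big)\le W\mathfrak e .
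\]
For the third, expand $(\partial v)_j$ in the basis $(d_i)$. This bounds it by $\beta W\norm{\partial v}\le\beta W(1+2\mathfrak e+W)$. With \eqref{eq:energy} and $\beta\le1/4$ we obtain
\[
\tfrac12\norm{w_t}_\pi^2+\tfrac14W^2\le W(\sqrt\kappa+2\mathfrak e+\beta).
\]
Hence $\norm{w_t}_\pi^2\le2(\sqrt\kappa+2\mathfrak e+\beta)^2\lesssim\ell^4\kappa$. Finally, $\norm{u_t-v_t}_\pi\le\norm{w_t}_\pi+\mathfrak e$, and clipping does not increase the error.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Properties of the Example}

\begin{proof}[Proof of Lemma~\ref{lem:wells}]
\emph{Rank and HS norm.} Clearly $\rank P_z\le m$. We bound its squared Frobenius norm block by block. Each row is constant on each well. If the rows in a set $U$ give mass at most $s$ to a well $W$, that block contributes at most $s^2|U|/|W|$. The nonzero blocks contribute as follows:
\begin{itemize}
\item $W_i\to W_i$: at most $1$ each;
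\item $W_i\to W_{i-1}$, for $2\le i\le m-1$: at most $\delta^2q\le a$ each;
\item $W_i\to W_{i+1}$, for $i\le m-2$: $O(\delta^2)$ each;
\item $B\to W_{m-2},W_{m-1},W_m$: at most $a$ each;
\item all columns in $B$, whose entries are at most $\delta Z/N$: at most $\delta^2Z^2|\X_0|/N=o(1)$ in total.
\end{itemize}
The sum is at most $m+(m+1)a+o(1)$, which stays below $\gamma^2$.

Since $k$ is separated, we can place $\X_0$ so that its Gram matrix $\Gamma$ is as close to $I$ as we wish. Let states outside $\X_0$ jump according to $\pi$. Let $E\colon\HH\to\mathbb R^{\X_0}$ be the evaluation map, so $EE^*=\Gamma$, and put $G=E^*\Gamma^{-1}P_zE$. Then $EG=P_zE$, which is $AS=SG$. Moreover, $S$ is onto, $\rank G\le m$, and
\[
\hs G^2\le\norm\Gamma\,\norm{\Gamma^{-1}}\,\hs{P_z}^2\le\gamma^2.
\]
Take $f=\frac12E^*\Gamma^{-1}\mathbf 1_{\{o\}}$.

\emph{Dynamics.} Let $K(i,j)=\sum_x\mu_i(x)\Lambda(x,j)$. This matrix is symmetric, stochastic and tridiagonal, and it has the same nonzero eigenvalues as $P_z$. Also
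\[
P_z^t(x,y)=\sum_{i,j}\Lambda(x,i)K^{t-1}(i,j)\mu_j(y).
\]
For $i\le m-2$, the measures $\mu_i$ and $\mu_{i+1}$ overlap only on $W_i$, which gives $K(i,i+1)=\delta+O(\delta^2)$. The last two overlap only on $B$, which gives $K(m-1,m)=\delta\theta(z)+O(\delta^2Z)$. Therefore
\begin{equation}\label{eq:K}
K=I-\delta(\Delta_{\theta(z)}+o(1)),\qquad K^{t-1}=e^{-\Delta_{\theta(z)}}+o(1).
\end{equation}
On $W_i$ the vector $\Lambda(x,\cdot)$ is constant, with $\Lambda(x,i)=1-O(\delta)$. Also $\mu_j(o)=\mathbf 1_{j=1}+O(\delta)$. This proves (ii).

The smallest nonzero eigenvalue of $\Delta_\theta$ is at least that of $\frac12\Delta_1$, namely $2\sin^2(\frac{\pi}{2m})\ge2/m^2$. By \eqref{eq:K}, the relaxation time is at most $m^2t$ for large $t$. This completes (i).

\emph{Monotonicity.} Let $\theta_j$ be the edge weights, and put $d_j(s)=e^{-s\Delta_\theta}(1,j)-e^{-s\Delta_\theta}(1,j+1)$ for $j\in[m-1]$. With $d_0=d_m=0$,
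\[
d_j'=\theta_{j-1}d_{j-1}-2\theta_jd_j+\theta_{j+1}d_{j+1},\qquad d_j(0)=\mathbf 1_{j=1}.
\]
The off-diagonal coefficients are nonnegative, so all $d_j\ge0$. Hence $d_j'\ge d_{j-1}-2d_j$, and by induction $d_j(s)\ge e^{-2s}s^{j-1}/(j-1)!$. In particular, $g_{m-1}-g_m=d_{m-1}(1)\ge b$. Duhamel's formula and the beta integral give
\[
g_1'(\theta)=-\int_0^1d_{m-1}(s)\,d_{m-1}(1-s)\,ds\le-\frac{e^{-2}}{(2m-3)!}=-b.\qedhere
\]
\end{proof}

We also justify the first comment after Theorem~\ref{thm:lower}. If $\psi$ is a unit eigenvector of $K$, then $\Lambda\psi$ is an eigenfunction of $P_z$. It satisfies $\norm{\Lambda\psi}_\pi\le1$ and $\ip{f,\Lambda\psi}_\pi=\psi_1/(2m)+o(1)$. The irreducible tridiagonal matrix $\Delta_\theta$ has simple eigenvalues, and its eigenvectors have nonzero first entries. By \eqref{eq:K} and compactness of $[\frac12,1]$, $|\psi_1|$ is bounded below.

\subsection{Lower Bound for i.i.d.\ Data}

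\begin{lemma}\label{lem:priors}
There are distributions $\nu_0,\nu_1$ on $[1,Z]$ with equal moments up to order $L$, such that $\varphi(z)=z/(1+z)$ satisfies $\int\varphi\,d\nu_1-\int\varphi\,d\nu_0\ge1/8$.
\end{lemma}

\begin{proof}
Suppose that a polynomial $p$ of degree at most $L$ is within $1/16$ of $\varphi$ on $[1,Z]$. Then $|p-3/4|\le5/16$ there. The Markov brothers' inequality gives
\[
|p'|\le\frac{2L^2}{Z-1}\cdot\frac5{16}\le\frac1{24}.
\]
This contradicts $p(3)-p(1)\ge1/4-1/8$.

By the Hahn--Banach and Riesz theorems, some signed measure of total variation one annihilates all such polynomials and gives $\varphi$ an integral of at least $1/16$. Its positive and negative parts have mass $1/2$. Doubling them gives $\nu_1$ and $\nu_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Data can be discarded, so take $n=\lfloor Nt/(700L)\rfloor$. Under hypothesis $h\in\{0,1\}$, draw the $z_x$ independently from $\nu_h$.

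\emph{The hypotheses are indistinguishable.} A pair from $\rho$ is generated by choosing $i\in[m]$ uniformly and drawing twice from $\mu_i$. Only $\mu_m$ depends on $z$. So the data can be simulated from $2n$ independent draws from $\mu_m$.

Consider a Poisson process with intensity $4n(\upsilon_m+\delta z\upsilon_B)$. It has at least $2n$ points with probability $1-o(1)$. Given their number, its points in random order are i.i.d.\ from $\mu_m$. It is thus enough to compare the laws of this process under the two hypotheses.

Its restriction to $W_m$ does not depend on $z$. The counts on $B$ are independent mixed Poisson variables, with means $v=4n\delta z_x/N\le M:=L/(4e)$. Expand $e^{-v}v^i/i!$ in powers of $v$. The terms of degree at most $L$ have the same expectation under both hypotheses. So the $\ell^1$ distance between the two laws of one count is at most
\[
\sum_{i+j>L}\frac{M^{i+j}}{i!\,j!}=\sum_{l>L}\frac{(2M)^l}{l!}\le\sum_{l>L}\Big(\frac{2eM}l\Big)^l\le2^{-L}.
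\]
As $N2^{-L}\le1/N$, the two laws of the data are at total variation distance $o(1)$.

\emph{Each task distinguishes them.} Under hypothesis $h$, $\theta(z)$ is within $o(1)$ of $\bar\theta_h=\int\varphi\,d\nu_h$ with probability $1-o(1)$. By Lemmas~\ref{lem:priors} and~\ref{lem:wells}(iii),
\[
\bar\theta_1-\bar\theta_0\ge1/8,\qquad g_1(\bar\theta_0)-g_1(\bar\theta_1)\ge b/8.
\]
We have $\pi(o)=(1+\delta)/m$. By Lemma~\ref{lem:wells}(ii),
\[
A^tf(o)=\tfrac12g_1(\theta(z))+o(1),\qquad\ip{f,A^tf}_\pi=\tfrac1{4m}g_1(\theta(z))+o(1).
\]
Success in (a) gives $A^tf(o)$ within $\sqrt m\,\varepsilon_0$. So success in (a) or (b) gives $g_1(\theta(z))$ within $4m\varepsilon_0+o(1)=b/20+o(1)$, which is less than half of $b/8$.

By \eqref{eq:K}, the nonzero eigenvalues sum to $\tr K=m-\delta(2m-4+2\theta(z)+o(1))$. So success in (c) gives $\theta(z)$ within $m\varepsilon_0/2+o(1)$, which is less than half of $1/8$.

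In each case we obtain a test whose two error probabilities are at most $1/4+o(1)$. This contradicts the total variation bound.
\end{proof}

\subsection{Lower Bound for Data from a Trajectory}\label{app:swap}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:traj}]
Fix $z\equiv1$. Match the states of $W_{m-1}$ and $W_m$ into $|W_m|$ couples. Independently for each couple, swap the wells of its two states with probability $1/2$. Lemma~\ref{lem:wells} holds for every outcome, with the same $f$. By parts (ii) and (iii), $A^tf$ takes two fixed values on these two wells, and they differ by at least $b/3$.

The numbers $\pi(x)$ and $P_z(x,y)$ depend only on the sets containing $x$ and $y$. So the likelihood depends only on the swaps of the couples that appear in the data. Suppose that at most $|W_m|/2$ states are observed. Then at least half of the swaps remain independent and fair given the data.

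At the first state of each unobserved couple, any forecast errs by at least $b/6$ with conditional probability at least $1/2$, independently across couples. With probability $1-o(1)$ this happens at $|W_m|/5$ states or more. Each has mass at least $(1-2\delta)/(m|W_m|)$. The squared error is then at least $b^2/(216m)>\varepsilon_0^2$. So \eqref{eq:goal} requires $n+1>|W_m|/2\asymp t^{2m-4}$.
\end{proof}

\subsection{Lower Bound on a Compact Domain}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
The RKHS is the Sobolev space $H^1[0,1]$, with an equivalent norm. A function that vanishes at all points $i/j$ and at all $i/j$-quantiles of $\pi$ satisfies $\norm h_\pi^2\le j^{-2}\int|h'|^2$. These are $O(j)$ linear conditions, which gives the eigenvalue decay.

Use Example~\ref{ex:wells} with $m=r$ wells and $z\equiv1$, but with sizes $|W_i|=t^{i-1}$ for $i<m$ and $|W_m|=|B|=t^{m-2}$. The relaxation time bound and Lemma~\ref{lem:wells}(ii),(iii) do not depend on the sizes. Say that $W_i$ has level $i$ for $i<m$, and that $W_m$ and $B$ have level $m-1$.

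\emph{Placing the states.} Let $[0,1]$ be the only cell of level $1$. In each cell of level $i<m-1$, put one point of $W_i$ at relative position $1/6$, and divide the middle third into $t$ cells of level $i+1$. In each cell of level $m-1$, put one point of each of $B$, $W_{m-1}$, $W_m$ at positions $1/6$, $1/2$, $5/6$. The last two form a couple and may be swapped. There are $t^{i-1}$ cells of level $i$, each of length $(3t)^{1-i}$.

\emph{Bounding the operator.} A point of level $i$ is at distance at least $(3t)^{1-i}/6$ from all other points. For $i<m$, the function $\sum_{j\le i}\Lambda(\cdot,j)$ takes values in $[0,1]$ and vanishes at levels above $i$. A sum of tent functions therefore extends it to some $h_i\in\HH$ with $\norm{h_i}\le c(r)t^{i-1}$.

The uniform distribution on a set of level at least $i$ gives mass $t^{1-i}$ to every cell of level $i$. So the integrals of $h$ under two such distributions differ by at most $t^{1-i}\int|h'|$. Both $\mu_i$ and $\mu_{i+1}$ are mixtures of such distributions, except for the term $\delta\upsilon_{i-1}$ in $\mu_i$. That term adds at most $\delta t^{2-i}\int|h'|$. Hence
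\[
|(\mu_i-\mu_{i+1})(h)|\le2t^{1-i}\int|h'|.
\]
By summation by parts, the operator
\[
Gh=\mu_m(h)\,1+\sum_{i<m}(\mu_i-\mu_{i+1})(h)\,h_i
\]
satisfies $AS=SG$. It has rank at most $r$, and its HS norm is bounded by a constant $\gamma$ depending only on $r$.

Let $f$ be the tent function at $o$, scaled to unit norm. The argument of App.~\ref{app:swap} applies to pairs as well as to a trajectory, with the error rescaled by an absolute constant. It shows that more than $|W_m|/2=t^{r-2}/2$ states must be observed.
\end{proof}

\section{Upper Bounds for Data from a Trajectory}\label{app:traj}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:traj}]
\emph{A variance bound.} Let $\xi_s$ be a fixed function of $(X_{s-1},\dots,X_{s+t})$ with $|\xi_s|\le1$. By the Markov property, the covariance at lag $l>t$ is at most $(1-1/\tau)^{l-t-1}$ in absolute value. So for any finite set of times $I$,
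\begin{equation}\label{eq:var}
{\rm Var}\Big(\frac1{|I|}\sum_{s\in I}\xi_s\Big)\le\frac{2t+1+2\tau}{|I|}.
\end{equation}
Taking $\xi_s=f(X_s)f(X_{s+t})$ proves the claim about $\ip{f,A^tf}_\pi$.

\emph{A transition density.} Write the SVD of $S$ as $Sh_j=\sigma_je_j$ with $\sigma_j>0$. The $e_j$ form a basis of $L^2_\pi$, because $S$ has dense range. In these coordinates $AS=SG$ reads $\sigma_jA_{ij}=\sigma_iG_{ij}$. As $A$ is symmetric, $A_{ij}^2=G_{ij}G_{ji}$, and so $\hs A\le\gamma$. Thus the chain has a transition density $p$ with respect to $\pi$, and $\EE\,p(X_0,X_1)=\hs A^2\le\gamma^2$. Let $p_2$ be the two-step density.

\emph{The estimator.} Let $n\ge2t$. Choose greedily a set $I\subseteq[n-t]$ with $|I|\ge n/6$ and no two elements at distance $1$ or $t$. Put $Y_s=f(X_{s+t})$. By Proposition~\ref{prop:growth}, $A^tf$ agrees a.e.\ with a member of
\[
\mathcal F=\{\clip(h):\norm h_+\le R\},\qquad R\asymp t^{m-2}.
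\]
Let $\widehat f$ minimize over $\mathcal F$ the empirical risk
\[
\widehat{\mathcal R}(g)=\frac1{|I|}\sum_{s\in I}\big(g(X_s)^2-2g(X_s)Y_s\big).
\]
Its mean is $\mathcal R(g)=\norm{g-A^tf}_\pi^2-\norm{A^tf}_\pi^2$. Hence $\norm{\widehat f-A^tf}_\pi^2\le2\sup_{\mathcal F}|\widehat{\mathcal R}-\mathcal R|$.

\emph{Conditioning.} Let $\mathcal B$ be generated by the $X_j$ with $j\notin I$. For $s\in I$ the variables $Y_s$ are $\mathcal B$-measurable. Given $\mathcal B$, the $X_s$ with $s\in I$ are independent, with $\pi$-densities
\[
\psi_s(x)=\frac{p(X_{s-1},x)\,p(x,X_{s+1})}{p_2(X_{s-1},X_{s+1})}.
\]
Applying \eqref{eq:rad} conditionally, with both signs, gives
\[
\EE\sup_{\mathcal F}\big|\widehat{\mathcal R}-\EE[\widehat{\mathcal R}\mid\mathcal B]\big|\le16R/\sqrt{|I|}.
\]
Since $|g|\le1$ on $\mathcal F$, the remaining part is bounded by
\[
\sup_{\mathcal F}\big|\EE[\widehat{\mathcal R}\mid\mathcal B]-\mathcal R\big|\le\Big\|\frac1{|I|}\sum_{s\in I}(\psi_s-\EE\psi_s)\Big\|_{L^1_\pi}+2\Big\|\frac1{|I|}\sum_{s\in I}(Y_s\psi_s-\EE Y_s\psi_s)\Big\|_{L^1_\pi}.
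\]
Split $\psi_s$ at a level $M^3$. The part above this level has expected $L^1_\pi$ norm
\[
\PP\{\psi_s(X_s)>M^3\}\le2\,\PP\{p(X_0,X_1)>M\}+\PP\{p_2(X_0,X_2)<1/M\}\le\frac{2\gamma^2+1}M.
\]
To the part below it, apply \eqref{eq:var} at each $x$. Altogether, for an absolute constant $c$,
\[
\EE\norm{\widehat f-A^tf}_\pi^2\le c\Big(\frac R{\sqrt n}+M^3\sqrt{\frac{t+\tau}n}+\frac{\gamma^2}M\Big).
\]
Choose $M$ to be a large multiple of $\gamma^2/\varepsilon^2$, and then $n$ to be a large multiple of $R^2+t+\tau$. The right-hand side is then at most $\varepsilon^2/4$, and Markov's inequality gives \eqref{eq:goal}.
\end{proof}

\end{document}
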